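\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\D{{\mathcal D}}
\def\R{{\mathbb R}}
\def\<{\langle}
\def\>{\rangle}
\def\e{\epsilon}
\def\ff{\varphi}
\def\a{\alpha}
\def\ga{\gamma}
\def\diam{\operatorname{diam}}
\def\dist{\operatorname{dist}}
\def\conv{\operatorname{conv}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Shrinkage and absolute convergence of greedy expansions in convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study greedy expansions for a convex function $E$ in which each coefficient is found by an exact line search and then multiplied by a shrinkage factor $\nu$. Relaxed steepest descent, the relaxed Gauss--Southwell method and gradient boosting are of this form. For $\nu=1$ the expansion is known to diverge for some smooth coercive convex functions of two variables. We prove that in a finite dimensional space every $\nu<1$ restores convergence, for every dictionary and every differentiable convex $E$. The partial sums always form a minimizing sequence, even when the level sets are unbounded. When the level sets are bounded, the expansion converges absolutely to a minimizer, and the sum of its coefficients is at most a constant, independent of $E$, times the diameter of the initial level set. These algorithms satisfy no sufficient decrease condition, and the proof is geometric. Examples show that neither $\nu<1$ nor finite dimension can be dropped. As a result we obtain a complete criterion for convergence in Hilbert spaces.
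\end{abstract}

\section{Introduction}

Let $X$ be a real Banach space and let $E:X\to\R$ be convex and Fr\'echet differentiable. Temlyakov \cite{T} proposed to minimize $E$ by {\it greedy expansions}. These are series $\sum_jc_j\ff_j$ in elements of a given system, whose terms are found one at a time and are never revised. A natural way to find a coefficient is a line search, because it needs no information on the smoothness of $E$. We consider two questions about such expansions. Do the partial sums minimize $E$? Does the series converge?

We recall the setting of \cite{T}. A {\it dictionary} is a subset $\D=-\D$ of the unit ball of $X$ with dense span. Denote
$$
E_\D(x):=\sup_{g\in\D}\<-E'(x),g\>,\qquad D:=\{x:E(x)\le E(0)\}.
$$
Unlike \cite{T}, we do not assume that $D$ is bounded.

\medskip
{\bf Gradient Based Expansion.} Fix $t\in(0,1]$ and put $G_0:=0$. If $E'(G_{m-1})=0$, then $G_{m-1}$ is a minimizer and all further coefficients are zero. Otherwise the $m$th iteration has two steps.

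(1) Select $\ff_m\in\D$ with
\begin{equation}\label{1.1}
\<-E'(G_{m-1}),\ff_m\>\ge tE_\D(G_{m-1}).
\end{equation}

(2) Select $c_m>0$ and put $G_m:=G_{m-1}+c_m\ff_m$.

\medskip
{\bf Gradient $E$-Greedy Algorithm with shrinkage $\nu$ (GEGA($t,\nu$)).} Let $\nu\in(0,1]$. This is the Gradient Based Expansion with $c_m:=\nu c_m^*$, where $c_m^*$ is any number (we assume existence) such that
$$
E(G_{m-1}+c_m^*\ff_m)=\min_cE(G_{m-1}+c\ff_m).
$$

For $\nu=1$ this is the GEGA of \cite{T}. Let $t=1$. If $\D$ is the Euclidean unit sphere, we get Cauchy's steepest descent and its relaxed version (see \cite{RS} for quadratic $E$). If $\D$ consists of the signed coordinate vectors, we get the Gauss--Southwell method. If $\D$ consists of the normalized vectors of values of weak learners on a sample, we get Friedman's gradient boosting \cite{F} with learning rate $\nu$.

Let us describe what is known, beginning with the series. In finite dimension it is classical that every cluster point of $\{G_m\}$ is a minimizer (see \cite{OR}, Chapter 14). However, for $\nu=1$ there may be several cluster points, even for steepest descent on a smooth coercive convex function in the plane. This was shown by Gonzaga \cite{G} and by Bolte and Pauwels \cite{BP}. The iterates of the Euclidean gradient method with Armijo-type steps converge whenever a minimizer exists \cite{BGIS}, \cite{KM}. Trajectories of descent methods have finite length under a sufficient decrease condition and the {\L}ojasiewicz inequality \cite{AMA}, which smooth convex functions need not satisfy \cite{BP}. Bounded self-contracted curves also have finite length \cite{MP}, \cite{DDDL}, \cite{ST}. This covers convex gradient flows and the gradient method with short steps \cite{GBR}.

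We turn to the values $E(G_m)$. For expansions with controlled coefficients, convergence to the infimum is proved in \cite{ZY} and \cite{T}. For exact line search with unbounded level sets it is known for the exponential loss and related losses \cite{MRS}, \cite{Tel}. When $E$ is the distance to a point of a uniformly smooth space, it is known under property $\Gamma$ of Ganichev and Kalton \cite{GK} (see also \cite{T2}). The usual tool is a sufficient decrease inequality
\begin{equation}\label{1.2}
E(G_{m-1})-E(G_m)\ge \mathrm{const}\cdot c_mE_\D(G_{m-1}).
\end{equation}
The GEGA($t,\nu$) does not satisfy (\ref{1.2}) for any $\nu$. Along the search line $E$ may drop at once and then stay almost constant on a very long interval, and a fixed fraction of that interval is still very long. Our main result says that shrinkage nevertheless settles both questions.

\begin{Theorem}\label{T1.1}
Let $\dim X<\infty$, let $\D$ be any dictionary, and let $t\in(0,1]$, $\nu\in(0,1)$. There is a constant $C=C(X,\D,t,\nu)$ such that for every differentiable convex $E$ and every realization of the GEGA($t,\nu$) we have
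\begin{equation}\label{1.3}
\lim_{m\to\infty}E(G_m)=\inf_{x\in X}E(x),
\end{equation}
\begin{equation}\label{1.4}
\sum_{j=l+1}^mc_j\le C\diam\{G_l,\dots,G_m\},\qquad 0\le l<m.
\end{equation}
If $D$ is bounded, then $\sum_jc_j\le C\diam D$ and the series $\sum_jc_j\ff_j$ converges absolutely to a minimizer of $E$.
\end{Theorem}

Relation (\ref{1.3}) needs no modulus of smoothness, no bounded level set and no minimizer. In particular, gradient boosting with any learning rate $\nu<1$ minimizes the empirical risk for every differentiable convex loss and every class of weak learners. The restrictions in Theorem \ref{T1.1} are necessary in the following sense.

\begin{Theorem}\label{T1.2}
Let $H$ be a real Hilbert space and $t,\nu\in(0,1]$. The following are equivalent.

{\rm(i)} Relation (\ref{1.3}) holds for every dictionary, every convex $E$ with Lipschitz gradient and every realization of the GEGA($t,\nu$).

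{\rm(ii)} Either $\dim H\le2$, or $\dim H<\infty$ and $\nu<1$.
\end{Theorem}

In infinite dimension (\ref{1.3}) fails even for functions with bounded level sets (Theorem \ref{T6.1}). For $\nu=1$ this shows that Theorem 5.2 of \cite{T} (arXiv version), on convergence of the GEGA, needs an extra assumption. Its proof estimates the decrease of $E$ through auxiliary coefficients $c_m'$ and then needs to control $G_m$ by $\sum_{j\le m}c_j'$. But $G_m$ is built from the $c_j$, which can be much larger.

The proof of Theorem \ref{T1.1} has two parts. A step that leaves the boundary of a level set transversally, and stops well before the end of its chord, moves away from the corners of that set. In Section 3 we measure this by a concave potential, which gains the length of the step. The potential also loses something each time the level set shrinks. In Section 2 we prove an inequality which shows that, up to a bounded term, the total loss is an arbitrarily small fraction of the length of the path. Theorem \ref{T1.1} is derived in Section 4, and Theorem \ref{T1.2} in Sections 5 and 6. Our constants grow rapidly with the dimension, and we do not optimize them. In Sections 2--5 the symbol $|\cdot|$ denotes the Euclidean norm.

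\section{An inequality for increasing sequences of convex functions}

We first estimate the trace of a matrix of a special form. The integral in Step 2 below is a variant of the mean width argument of Manselli and Pucci \cite{MP}.

\begin{Lemma}\label{L2.1}
For every integer $n\ge0$ and every $\e>0$ there is $C(n,\e)\ge1$ with the following property. Let $p_i,x_i\in\R^n$, $|p_i|\le1$, $\a_i,\beta_i\in\R$, $i=1,\dots,N$, and
$$
M_{ij}:=\<p_i,x_j\>-\a_i-\beta_j.
$$
Assume that $M_{ij}\le0$ for $i<j$ and $M_{ij}\le\delta$ for all $i,j$, where $\delta\ge0$. Then
$$
\sum_{i=1}^NM_{ii}\le\e\sum_{i=1}^{N-1}|x_{i+1}-x_i|+C(n,\e)\delta .
$$
\end{Lemma}
\begin{proof}
We use induction on $n$. For $n=0$ we have
$$
\sum_iM_{ii}=\sum_{i<N}M_{i,i+1}+M_{N1}\le\delta.
$$
Let $n\ge1$. Put $C':=C(n-1,\e/3)$ and $\ga:=\e/(6C')$. Deleting an index preserves the assumptions and does not increase the length of the path. So we may assume that all $M_{ii}\ge0$.

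Call a set of indices {\it flat} if there are a unit vector $e$ and a number $c$ such that $|\<p_i,e\>-c|\le\ga$ for all $i$ in the set. Going from left to right, cut $\{1,\dots,N\}$ into consecutive blocks, closing each block as soon as it is not flat. Only the last block can be flat. For a block $I$ let $L_I$ be the length of the path $(x_i)_{i\in I}$, and let $\delta_I:=\max_{i,j\in I}M_{ij}\in[0,\delta]$.

{\it Step 1.} We prove that
\begin{equation}\label{2.1}
\sum_{i\in I}M_{ii}\le\frac{2\e}{3}L_I+2C'\delta_I.
\end{equation}
Let $J$ be $I$ without its last index. Then $J$ is flat with some $e$ and $c$. Let $s_j:=\sum_{i<j}|x_{i+1}-x_i|$ and define for $i,j\in J$
$$
M'_{ij}:=M_{ij}-(\<p_i,e\>-c)\<e,x_j-x_i\>-\ga(s_j-s_i).
$$
If $Q$ is the orthogonal projection onto $e^\perp$, then $M'_{ij}=\<Qp_i,Qx_j\>-\a_i'-\beta_j'$ with some numbers $\a_i',\beta_j'$. Also $M'_{ii}=M_{ii}$, $M'_{ij}\le M_{ij}\le0$ for $i<j$, and $M'_{ij}\le\delta_I+2\ga L_I$ for all $i,j$. The induction hypothesis gives
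$$
\sum_{i\in J}M_{ii}\le\frac\e3L_I+C'(\delta_I+2\ga L_I)=\frac{2\e}3L_I+C'\delta_I.
$$
The last index of $I$ adds at most $\delta_I$, and (\ref{2.1}) follows.

{\it Step 2.} Call a block {\it heavy} if it is not flat and $\delta_I>\ga L_I$. If $\delta_I\le\ga L_I$, then the right side of (\ref{2.1}) is at most $\e L_I$. For the flat block we use $\delta_I\le\delta$. It remains to bound the sum of $\delta_I$ over the heavy blocks by a constant times $\delta$.

For $p\in\Pi:=\conv\{p_1,\dots,p_N\}$ let $\a(p)$ be the minimum of $\sum_k\tau_k\a_k$ over all representations $p=\sum_k\tau_kp_k$ as a convex combination. Define
$$
H_k(p):=\max\Big(0,\ \max_{j\ge k}\big(\<p,x_j\>-\a(p)-\beta_j\big)\Big),\qquad H_{N+1}:=0.
$$
The number $\<p,x_j\>-\a(p)-\beta_j$ is a convex combination of entries of $M$. Hence
\begin{equation}\label{2.2}
\delta\ge H_1\ge H_2\ge\dots\ge H_{N+1}=0.
\end{equation}

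Let $I=\{a,\dots,b\}$ be heavy and choose $i,j\in I$ with $M_{ij}=\delta_I$. For $k\in I$
$$
M_{kj}+M_{jk}=M_{kk}+M_{jj}-\<p_k-p_j,x_k-x_j\>\ge-2L_I,
$$
and therefore $M_{kj}\ge-(1+2/\ga)\delta_I$. Put $\sigma:=\ga/(4+4\ga)$ and
$$
\Pi_I:=(1-\sigma)p_i+\sigma\conv\{p_k:k\in I\}\subset\Pi.
$$
Each $p\in\Pi_I$ is a convex combination $\sum_{k\in I}\tau_kp_k$ with $\tau_i\ge1-\sigma$. Let $\xi:=\sum_{k\in I}\tau_k\a_k-\a(p)\ge0$. For every $l$
$$
\<p,x_l\>-\a(p)-\beta_l=\xi+\sum_{k\in I}\tau_kM_{kl}.
$$
Taking $l>b$ we get $H_{b+1}(p)\le\xi$. Taking $l=j$ we get
$$
H_a(p)\ge\xi+(1-\sigma)\delta_I-\sigma(1+2/\ga)\delta_I=\xi+\delta_I/2.
$$
Thus $H_a-H_{b+1}\ge\delta_I/2$ on $\Pi_I$.

Since $I$ is not flat, we can choose successively $n+1$ points $p_k$, $k\in I$, each after the first being at distance more than $\ga$ from the affine hull of the previous ones. So the volume of $\Pi_I$ is at least $(\sigma\ga)^n/n!$, and
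$$
\int_\Pi(H_a-H_{b+1})\,dp\ge\frac{(\sigma\ga)^n}{2\,n!}\,\delta_I.
$$
By (\ref{2.2}) the sum of these integrals over the heavy blocks is at most $2^n\delta$. This proves the lemma.
\end{proof}

\begin{Theorem}\label{T2.1}
Let $f_0\le f_1\le\dots\le f_N\le f_0+\delta$ be convex $1$-Lipschitz functions on $\R^n$. Let $\e>0$ and $C_0:=C(n,\e)$. Then for any points $x_1,\dots,x_N$
$$
\sum_{j=1}^N\big(f_j(x_j)-f_{j-1}(x_j)\big)\le C_0\delta+\sum_{j=1}^{N-1}\min\big(\e|x_{j+1}-x_j|,\,C_0\delta\big).
$$
\end{Theorem}
\begin{proof}
Let $\ell_i\le f_i$ be an affine function with $\ell_i(x_i)=f_i(x_i)$. The matrix $M_{ij}:=\ell_i(x_j)-f_{j-1}(x_j)$ satisfies the assumptions of Lemma \ref{L2.1}, and its trace is the sum to be estimated. Cut the index set between $j$ and $j+1$ whenever $\e|x_{j+1}-x_j|>C_0\delta$, and apply the lemma to each piece.
\end{proof}

\section{Length of paths with shrinkage}

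In this section $n\ge1$, $\theta\in(0,1]$ and $\nu\in(0,1)$ are fixed. The next lemma constructs the potential. The reader may think of $h$ as the distance to a convex set.

\begin{Lemma}\label{L3.1}
There is $\Lambda=\Lambda(n,\theta,\nu)\ge1$ such that for every $P>0$ one can assign to each convex $1$-Lipschitz function $h:\R^n\to[0,\infty)$ a function $\Psi_h:\R^n\to\R$ with the following properties.

{\rm(a)} $\Psi_h$ is concave and $\Lambda$-Lipschitz, $\Psi_h\le\Lambda P$, and $\Psi_h(x)\ge0$ if $h(x)=0$.

{\rm(b)} If $h\le\tilde h\le h+\delta$, then $\Psi_h-\Lambda\delta\le\Psi_{\tilde h}\le\Psi_h$.

{\rm(c)} Let $h(x)=h(x+d/\nu)=0$. Assume that a unit vector $u$ satisfies $\<u,d\>\ge\theta|d|$ and $h(x+v)\ge-\<u,v\>$ for all $v$. Then
$$
\Psi_h(x+d)\ge\Psi_h(x)+\min(|d|,P).
$$
\end{Lemma}
\begin{proof}
Let $\mathcal A$ be the convex compact set of symmetric $n\times n$ matrices $A$ with eigenvalues $P\ge s_1(A)\ge\dots\ge s_n(A)\ge0$. The function
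$$
w_i(A):=s_i(A)+\dots+s_n(A)
$$
is concave, being the minimum of $\operatorname{tr}(QA)$ over orthogonal projections $Q$ of rank $n-i+1$. Put $\Lambda_i:=(6n/\theta)^{n+1-i}$ for $0\le i\le n$, and
$$
\psi_i(x):=\max_{A\in\mathcal A}\Big(w_i(A)-\Lambda_i\max_{|z|\le1}h(x+Az)\Big),\qquad i=1,\dots,n.
$$
Roughly, $\psi_i(x)$ is the radius of the largest $i$-dimensional ball centered at $x$ on which $h$ almost vanishes. The expression in parentheses is jointly concave in $(x,A)$, so $\psi_i$ is concave. Clearly, $\psi_i$ is $\Lambda_i$-Lipschitz and $\psi_i\le nP\le\Lambda_iP$. Taking $A=0$ we see that $\psi_i(x)\ge0$ if $h(x)=0$.

Let $\kappa:=\theta(1-\nu)/6$, $W_0:=1$ and
$$
W_{i+1}:=\frac{2n}{\kappa}W_i\Big(n+1+\sum_{l=1}^iW_l\Lambda_l\Big),\qquad 0\le i<n.
$$
Define $\Psi_h:=\sum_{i=1}^nW_i\psi_i$ and $\Lambda:=\sum_{i=1}^nW_i\Lambda_i$. Properties (a) and (b) are immediate.

We prove (c). We may assume $d\neq0$. Put $r:=\min(|d|,P)$. Let $i$ be the largest index in $\{1,\dots,n\}$ with $W_i\psi_i(x)\ge r$, and let $i:=0$ if there is none. Put $\rho:=r/(nW_i)\le r$. We claim that there is a subspace $V$ of dimension $i$ such that
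\begin{equation}\label{3.1}
h(x+v)\le\frac n{\Lambda_i}|v|,\qquad v\in V,\quad|v|\le\rho.
\end{equation}
For $i=0$ this is trivial. For $i\ge1$ take an optimal $A$ in the definition of $\psi_i(x)$ and put $\eta:=\max_{|z|\le1}h(x+Az)$. Then
$$
ns_i(A)\ge w_i(A)\ge r/W_i+\Lambda_i\eta.
$$
Hence $s_i(A)\ge\rho$ and $\eta/s_i(A)\le n/\Lambda_i$. Let $V$ be spanned by eigenvectors for the $i$ largest eigenvalues of $A$. Then $h(x+v)\le\eta$ for $v\in V$, $|v|\le s_i(A)$. Convexity and $h(x)=0$ give (\ref{3.1}).

By (\ref{3.1}) and the assumption on $u$ we have $|\<u,v\>|\le\theta|v|/2$ on $V$. The vector $e:=d/|d|$ satisfies $\<u,e\>\ge\theta$, so $\dist(e,V)\ge\theta/2$. In particular $i<n$, and $V':=V+\R e$ has dimension $i+1$.

Let $z\in V'$, $|z|\le\kappa\rho$. Write $z=v+se$ with $v\in V$. Then
$$
|s|\le\frac{2|z|}\theta\le\frac{(1-\nu)|d|}3,\qquad|v|\le\frac{3|z|}\theta\le\frac{(1-\nu)\rho}2.
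$$
The number $\mu:=\nu(1+s/|d|)$ satisfies $\mu>0$ and $1-\mu\ge(1-\nu)/2$, and
$$
x+d+z=(1-\mu)\Big(x+\frac v{1-\mu}\Big)+\mu\Big(x+\frac d\nu\Big).
$$
Since $|v|/(1-\mu)\le\rho$, convexity and (\ref{3.1}) yield
$$
h(x+d+z)\le\frac{n|v|}{\Lambda_i}\le\frac{3n\kappa\rho}{\theta\Lambda_i}=\frac{\kappa\rho}{2\Lambda_{i+1}}.
$$
Testing $\psi_{i+1}(x+d)$ with $\kappa\rho$ times the orthogonal projection onto $V'$, we obtain $\psi_{i+1}(x+d)\ge\kappa\rho/2$. This means that
\begin{equation}\label{3.2}
W_{i+1}\psi_{i+1}(x+d)\ge\Big(n+1+\sum_{l=1}^iW_l\Lambda_l\Big)r.
\end{equation}

It remains to estimate the other terms. By convexity $h(x+d)=0$, so $\psi_l(x+d)\ge0$ for all $l$. For $l>i$ we have $W_l\psi_l(x)<r$. For $l\le i$ we have
$$
\psi_l(x)-\psi_l(x+d)\le\min(\Lambda_l|d|,\Lambda_lP)=\Lambda_lr.
$$
Together with (\ref{3.2}) this gives $\Psi_h(x+d)-\Psi_h(x)\ge r$.
\end{proof}

We now combine the potential with Theorem \ref{T2.1}. The result is a statement about points and half-spaces, in which no objective function appears.

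\begin{Theorem}\label{T3.1}
There are constants $C_1,C_2$, depending only on $n,\theta,\nu$, with the following property. Let $x_0,\dots,x_N\in\R^n$ and let $u_1,\dots,u_N$ be unit vectors. Denote
$$
d_j:=x_j-x_{j-1},\qquad y_j:=x_{j-1}+d_j/\nu,\qquad\lambda_j(z):=\<u_j,x_{j-1}-z\>.
$$
Assume that $\<u_j,d_j\>\ge\theta|d_j|$ for all $j$, that
\begin{equation}\label{3.3}
\lambda_k(y_j)\le0\quad\text{for }k\le j,
\end{equation}
and that for some $\delta>0$
\begin{equation}\label{3.4}
\lambda_k(x_0)\le\delta,\qquad\lambda_k(y_j)\le\delta\quad\text{for all }j,k.
\end{equation}
Then
\begin{equation}\label{3.5}
\sum_{j=1}^N\min(|d_j|,\delta)\le C_1\delta,
\end{equation}
\begin{equation}\label{3.6}
-\lambda_N(x_0)\le C_2\delta.
\end{equation}
\end{Theorem}
\begin{proof}
We have $x_j=(1-\nu)x_{j-1}+\nu y_j$ and $\lambda_k(x_{k-1})=0$. Therefore $\lambda_k(x_j)\le0$ for $j\ge k-1$, and $\lambda_k(x_j)\le\delta$ for all $j$. Define
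$$
h_j:=\max(0,\lambda_1,\dots,\lambda_j,\lambda_{j+1}-\delta,\dots,\lambda_N-\delta),\qquad j=0,\dots,N.
$$
These functions are convex and $1$-Lipschitz, and $h_0\le\dots\le h_N\le h_0+\delta$. Also $h_0(x_0)=0$, and for $j\ge1$
$$
h_j(x_{j-1})=h_j(y_j)=0,\qquad h_j(x_{j-1}+v)\ge-\<u_j,v\>.
$$
Take $\Lambda$ from Lemma \ref{L3.1}. Put $\e:=1/(2\Lambda)$, $C_0:=C(n,\e)$, $P:=2\Lambda C_0\delta$ and $\Psi_j:=\Psi_{h_j}$. Summing the inequalities from property (c) we get
$$
S:=\sum_{j=1}^N\min(|d_j|,P)\le\Psi_N(x_N)-\Psi_0(x_0)+\sum_{j=1}^N(\Psi_{j-1}-\Psi_j)(x_{j-1}).
$$
By (a), $\Psi_N(x_N)-\Psi_0(x_0)\le\Lambda P$. By (a) and (b), Theorem \ref{T2.1} applies to the functions $f_j:=-\Psi_j/\Lambda$ and the points $x_0,\dots,x_{N-1}$. It bounds the last sum by $P/2+S/2$. Hence $S\le(2\Lambda+1)P$. Since $P\ge\delta$, this proves (\ref{3.5}).

To prove (\ref{3.6}), put $\rho_j:=\delta-\lambda_N(x_j)\ge0$. Then $\rho_{N-1}=\delta$. The inequality $\lambda_N(y_j)\le\delta$ gives $\rho_j\ge(1-\nu)\rho_{j-1}$. Thus
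$$
\rho_{j-1}\le\min\big(\rho_j/(1-\nu),\ \rho_j+|d_j|\big).
$$
By (\ref{3.5}) at most $C_1$ steps are longer than $\delta$, and the other steps have total length at most $C_1\delta$. We use the first bound for the long steps and the second for the short ones. This gives $\rho_0\le(1-\nu)^{-C_1}(1+C_1)\delta$.
\end{proof}

\section{Convergence of the GEGA($t,\nu$) in finite dimensional spaces}

The proof uses only two properties of the coefficients. The first says that the step can be stretched by the factor $1/\nu$ without leaving the level set:
\begin{equation}\label{4.1}
E(G_{m-1}+\nu^{-1}c_m\ff_m)\le E(G_{m-1}).
\end{equation}
The second says that, for a fixed $\omega>0$,
\begin{equation}\label{4.2}
E(G_{m-1})-E(G_m)\ge\omega\max_{0\le c\le1}\big(E(G_{m-1})-E(G_{m-1}+c\ff_m)\big).
\end{equation}
The GEGA($t,\nu$) satisfies (\ref{4.1}) by definition, and (\ref{4.2}) with $\omega=\nu$ by convexity. So the next theorem contains Theorem \ref{T1.1}. It also covers shrinkage factors that vary in a compact subset of $(0,1)$, and line searches restricted to $[0,1]$, for which a minimizing coefficient always exists.

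\begin{Theorem}\label{T4.1}
Let $\dim X<\infty$ and let $E$ be convex and differentiable. Consider a Gradient Based Expansion that satisfies (\ref{4.1}) with some $\nu\in(0,1)$.

{\rm(i)} Inequality (\ref{1.4}) holds with $C=C(X,\D,t,\nu)$.

Assume in addition that (\ref{4.2}) holds.

{\rm(ii)} We have $\lim_mE(G_m)=\inf_XE$.

{\rm(iii)} If $\{G_m\}$ is bounded, then $\sum_jc_j\ff_j$ converges absolutely to a minimizer. The sequence $\{G_m\}$ is bounded if $D$ is bounded, and also if $E$ attains its minimum and $\sup_mc_m<\infty$.
\end{Theorem}
\begin{proof}
Identify $X$ and $X^*$ with the Euclidean space $\R^n$. Since $\D$ is symmetric, bounded and spans $X$,
$$
\beta:=\min_{|p|=1}\sup_{g\in\D}\<p,g\>>0,\qquad B:=\sup_{g\in\D}|g|<\infty.
$$
Denote $a_m:=E(G_m)$ and $\ga_m:=|E'(G_m)|$. As long as the algorithm has not stopped, we use the notation of Theorem \ref{T3.1} with $x_m:=G_m$ and $u_m:=-E'(G_{m-1})/\ga_{m-1}$. By (\ref{1.1})
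\begin{equation}\label{4.3}
\<u_m,\ff_m\>\ge t\beta.
\end{equation}
Hence $c_m\le|d_m|/(t\beta)$ and $\<u_m,d_m\>\ge\theta|d_m|$ with $\theta:=t\beta/B$. Convexity gives
\begin{equation}\label{4.4}
\lambda_k(z)\le\frac{E(z)-a_{k-1}}{\ga_{k-1}},\qquad z\in X.
\end{equation}
By (\ref{4.1}), $E(y_j)\le a_{j-1}$, and so $a_j\le a_{j-1}$. Now (\ref{4.4}) implies (\ref{3.3}). Thus Theorem \ref{T3.1} applies to any finite run of consecutive points $G_j$, once $\delta$ is chosen to satisfy (\ref{3.4}).

(i) Let $R$ be the Euclidean diameter of $\{G_l,\dots,G_m\}$. For this run (\ref{3.4}) holds with $\delta:=2R/\nu$, and all steps are shorter than $\delta$. So (\ref{3.5}) gives (\ref{1.4}).

In the rest of the proof we may assume that the algorithm does not stop. We need the standard fact that
\begin{equation}\label{4.5}
E'(x)=0\quad\text{at every cluster point $x$ of }\{G_m\}.
\end{equation}
Indeed, $E'$ is continuous, since $E$ is convex and differentiable on $\R^n$. Take a subsequence along which $G_{m-1}\to x$ and $\ff_m\to\ff$. The whole sequence $a_m$ decreases to $E(x)$. So (\ref{4.2}) gives $E(x+c\ff)\ge E(x)$ for $c\in[0,1]$, and $\<E'(x),\ff\>\ge0$. On the other hand, (\ref{4.3}) gives $\<E'(x),\ff\>\le-t\beta|E'(x)|$. This proves (\ref{4.5}).

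(ii) By (\ref{4.2}) the sequence $a_m$ strictly decreases. We may assume that its limit $a$ is finite.

Suppose that $\ga:=\inf_m\ga_m>0$. By (\ref{4.4}), condition (\ref{3.4}) holds for all runs with $\delta:=(a_0-a)/\ga$. Then (\ref{3.5}) shows that $\sum_j|d_j|<\infty$. So $G_m$ converges to a point with nonzero gradient, contrary to (\ref{4.5}). Thus $\inf_m\ga_m=0$.

Fix $l$. There are infinitely many $m>l$ with $\ga_m=\min_{l\le k\le m}\ga_k$, and $\ga_m\to0$ along these $m$. For such an $m$, by (\ref{4.4}), the run $G_l,\dots,G_{m+1}$ satisfies (\ref{3.4}) with $\delta:=(a_l-a)/\ga_m$. Inequality (\ref{3.6}) becomes
\begin{equation}\label{4.6}
\<E'(G_m),G_m-G_l\>\le C_2(a_l-a).
\end{equation}
For any $z\in X$ we obtain from convexity and (\ref{4.6})
$$
a-E(z)\le\<E'(G_m),G_m-z\>\le C_2(a_l-a)+\ga_m|G_l-z|.
$$
Let $m\to\infty$ along the chosen indices, and then let $l\to\infty$. We get $a\le E(z)$.

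(iii) The first statement follows from (i) and (\ref{4.5}). Since $G_m\in D$, it remains to treat the case when the set $S$ of minimizers is nonempty and $b:=\sup_j|d_j|<\infty$.

All nonempty level sets of $E$ have the same recession cone (\cite{R}, Theorem 8.7). If $z_i\in D$, $|z_i|\to\infty$ and $z_i/|z_i|\to e$, then $e$ is a recession direction of $D$, hence of $S$, and so $\dist(z_i,S)=o(|z_i|)$. Therefore there is a number $A>0$ such that
$$
\dist(z,S)\le\frac{|z|}{2C_1}+A,\qquad z\in D.
$$
By (\ref{4.4}), $\lambda_k\le0$ on $S$, so $\lambda_k(z)\le\dist(z,S)$. Let $R:=\max_{j\le m}|G_j|$. The points $y_1,\dots,y_m$ lie in $D$ and have norm at most $R+b/\nu$. Hence the run $G_0,\dots,G_m$ satisfies (\ref{3.4}) with
$$
\delta:=\frac{R+b/\nu}{2C_1}+A+b.
$$
All steps are shorter than $\delta$, so (\ref{3.5}) gives $R\le\sum_{j\le m}|d_j|\le C_1\delta$. This bounds $R$ independently of $m$.
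\end{proof}

Part (i) used convexity only through (\ref{3.3}), so it also holds for differentiable quasiconvex functions. When the minimizers form an unbounded set and the line search is unrestricted, the theorem gives (\ref{1.3}) but does not assert that $\{G_m\}$ is bounded.

\section{The GEGA without shrinkage}

For $\nu=1$ the series may diverge already in the plane \cite{G}, \cite{BP}. The values, however, still converge there.

\begin{Proposition}\label{P5.1}
Let $\dim X\le2$. Then (\ref{1.3}) holds for the GEGA($t,1$), for every dictionary and every differentiable convex $E$.
\end{Proposition}
\begin{proof}
Suppose that $E(z)<\lim_mE(G_m)$ for some $z$. Relations (\ref{4.3}) and (\ref{4.5}) did not use $\nu<1$. Hence $|G_m|\to\infty$. Take a subsequence along which $G_{m-1}/|G_{m-1}|\to e$, $u_m\to u$, $u_{m+1}\to u'$ and $\ff_m\to\ff$. The vector $e$ is a recession direction of all level sets, so $\<E'(x),e\>\le0$ for all $x$. The line search gives $\<E'(G_m),\ff_m\>=0$. By convexity
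$$
\<E'(G_{m-1}),G_{m-1}-z\>>0,\qquad\<E'(G_m),G_{m-1}-z\>=\<E'(G_m),G_m-z\>>0.
$$
It follows that $\<u,e\>=\<u',e\>=0$. Since $\dim X\le2$, we have $u'=\pm u$. But $\<u',\ff\>=0$, while $\<u,\ff\>\ge t\beta$.
\end{proof}

Our examples use the interpolation theorem for smooth convex functions \cite{THG}, \cite{AM}. We include a proof, with a small addition that makes the line searches uniquely solvable.

\begin{Lemma}\label{L5.1}
Let $H$ be a Hilbert space and let $(z_i,p_i,a_i)\in H\times H\times\R$ be a family of triples with $\sup_i\|p_i\|<\infty$. Define the gaps
$$
\Delta_{ij}:=a_j-a_i-\<p_i,z_j-z_i\>.
$$
Assume that there are $L>0$, vectors $v_i$ and numbers $\e_i>0$ such that for $j\ne i$
$$
\Delta_{ij}\ge\|p_i-p_j\|^2/L,\qquad\Delta_{ij}\ge\e_i(1+|\<v_i,z_j-z_i\>|).
$$
Then there is a convex $F$ with $L$-Lipschitz gradient such that $F(z_i)=a_i$ and $F'(z_i)=p_i$. If $v_i\ne0$ and $\<p_i,v_i\>=0$, then $z_i$ is the only minimizer of $F$ on the line $z_i+\R v_i$.
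\end{Lemma}
\begin{proof}
Put $w_i:=z_i-p_i/L$, $b_i:=a_i-\|p_i\|^2/(2L)$ and
$$
\Phi(x):=\sup_i\big(b_i+\<p_i,x-w_i\>+\tau_i|\<v_i,x-w_i\>|\big).
$$
A direct computation gives
$$
b_i+\<p_i,w_j-w_i\>-b_j=-\Delta_{ij}+\|p_i-p_j\|^2/(2L)\le-\Delta_{ij}/2.
$$
So we can choose $\tau_i>0$ so small that $\tau_i\|v_i\|\le1$ and $\Phi(w_j)=b_j$ for all $j$. Then $\Phi$ is convex and Lipschitz, and $p_j+sv_j\in\partial\Phi(w_j)$ for $|s|\le\tau_j$. The Moreau envelope
$$
F(x):=\min_w\big(\Phi(w)+L\|x-w\|^2/2\big)
$$
is convex with $L$-Lipschitz gradient. For $p\in\partial\Phi(w)$ it satisfies $F(w+p/L)=\Phi(w)+\|p\|^2/(2L)$ and $F'(w+p/L)=p$. Hence $F(z_j)=a_j$, and $F'(z_j+sv_j)=p_j+Lsv_j$ for small $|s|$.
\end{proof}

It has long been known that a descent method may stall above the infimum of a convex function with unbounded level sets (see Todd \cite{To}). We need a version of this phenomenon for our algorithm.

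\begin{Proposition}\label{P5.2}
Let $n\ge3$ and let $\D$ consist of the signed coordinate vectors of $\R^n$. There is a convex $E$ with Lipschitz gradient which attains its minimum, and for which the GEGA($1,1$) is uniquely defined and violates (\ref{1.3}).
\end{Proposition}
\begin{proof}
It suffices to take $n=3$. Index the coordinate vectors $e_k$ modulo $3$ and put $\xi_k:=4^k-2^k$. For $k\ge2$, with $T:=2^k$, define $a_k:=1/T$ and
$$
z_k:=\xi_ke_k+\xi_{k+1}e_{k+1}+\xi_{k+2}e_{k+2},\qquad p_k:=-\frac{(4T-1)e_k-(T-\frac12)e_{k+1}}{T^2}.
$$
Let $j\equiv k\pmod3$ and $S:=2^j$. The coordinates of $z_{j-1}$ and of $z_j$ along $(e_k,e_{k+1})$ are $(\xi_j,\xi_{j+1})$, and those of $z_{j+1}$ are $(\xi_{j+3},\xi_{j+1})$. We have
$$
(4T-1)\xi_j-(T-\tfrac12)\xi_{j+1}=S^2-2TS.
$$
Hence $\<p_k,z_k\>=1$, and $-\<p_k,z_i-z_k\>=(S/T-1)^2$ for $i=j-1,j$. For $i=j+1$ one adds $(4T-1)(\xi_{j+3}-\xi_j)/T^2\ge S^2/T^2$. Therefore
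$$
\Delta_{k,k-1}=2^{-k},\qquad\Delta_{ki}\ge\tfrac12\max(1,4^{i-k-1})\quad\text{for }i\ne k-1,k.
$$
Add the triple $(0,0,-1/2)$, with $v=0$. All gaps involving it are at least $1/4$. Since $|p_k|\le5\cdot2^{-k}$ and $|z_i|\le21\cdot4^i$, Lemma \ref{L5.1} applies with $v_k:=e_{k-1}$. It gives a function $F$ with $\min F=-1/2$.

Let $E(x):=F(z_2+x)$. At $z_k$ the greedy step selects $e_k$. The line $z_k+\R e_k$ contains $z_{k+1}$, and $\<p_{k+1},e_k\>=0$. So $z_2+G_m=z_{m+2}$ and $E(G_m)>0$ for all $m$.
\end{proof}

\section{Divergence of the GEGA($t,\nu$) in infinite dimensional Hilbert spaces}

In this section $H$ is an infinite dimensional Hilbert space, $\nu\in(0,1]$ is fixed, and $0^0:=1$. Constants $C$ depend only on $\nu$. Put
$$
\e:=\nu/3,\qquad\eta_k:=\frac{\e(1-\nu)}{2k^2}.
$$
Both examples follow one scheme. We choose points $x_k$, $k\ge K-1$, and put $d_k:=x_k-x_{k-1}$, $y_k:=x_{k-1}+d_k/\nu$. Thus $y_k$ is the intended result of the line search that produces $x_k$. For $k\ge K$ we choose gradients $p_k,q_k$ with
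\begin{equation}\label{6.1}
\<q_k,d_k\>=0,\qquad\<p_k,d_k\>=-\nu\eta_k,\qquad\|p_k-q_k\|\le\eta_k.
\end{equation}
The {\it triples of level $k$} are
$$
\big(x_k,\ p_k,\ \e/k+(1-\nu)\eta_k/2\big),\qquad\big(y_k,\ q_k,\ \e/k\big).
$$
For $\nu=1$ they coincide and are counted once.

\begin{Lemma}\label{L6.1}
Assume (\ref{6.1}). Assume also that for $j,k\ge K$, $r\in\{p_k,q_k\}$ and $z\in\{x_j,y_j\}$
\begin{equation}\label{6.2}
\<r,z-x_{k-1}\>\le\begin{cases}\e/(4k^2),&j<k,\\-\nu/k,&j>k,\end{cases}
\end{equation}
\begin{equation}\label{6.3}
\|q_j-q_k\|^2\le C|1/j-1/k|,\qquad\sup_i|\<d_k,x_i\>|<\infty.
\end{equation}
Then the triples satisfy the assumptions of Lemma \ref{L5.1}, with $v=d_k$ at level $k$.
\end{Lemma}
\begin{proof}
If $\nu<1$, both gaps within level $k$ equal $(1-\nu)\eta_k/2$, which is positive and at least $\|p_k-q_k\|^2$. The affine function determined by a triple of level $k$ takes a value at most $\e/k+\e/(2k^2)$ at $x_{k-1}$. By (\ref{6.2}), its gap at a point of level $j<k$ is at least
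$$
\frac\e j-\frac\e k-\frac{3\e}{4k^2}\ge\frac\e4\Big(\frac1j-\frac1k\Big),
$$
and its gap at a point of level $j>k$ is at least $\nu/k-2\e/k=\e/k$. So all gaps between levels $j\ne k$ are at least $\frac\e4|1/j-1/k|$. For fixed $k$ this is bounded away from zero. Since $\eta_j^2+\eta_k^2\le|1/j-1/k|$, both assumptions of Lemma \ref{L5.1} follow from (\ref{6.3}).
\end{proof}

The first example has bounded level sets, as required in \cite{T}.

\begin{Theorem}\label{T6.1}
For every $\nu\in(0,1]$ there are a dictionary of unit vectors in $H$ and a convex $E$ with Lipschitz gradient and bounded level sets, for which the GEGA($1,\nu$) is uniquely defined and violates (\ref{1.3}).
\end{Theorem}
\begin{proof}
Let $K=2^{s_0}$ be large. Write $H=H_1\oplus H_2$, where $H_1$ has an orthonormal basis $\{e_k\}_{k\ge K-1}$ and $H_2$ contains an orthonormal sequence $\{h_s\}_{s\ge0}$. Long steps in $H_1$ will decide the greedy choice, while the component in $H_2$ slowly rotates and stays away from zero.

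{\it The component in $H_1$.} Put $b:=(\nu/(2-\nu))^{1/2}$, $x_{K-1}:=be_{K-1}$ and $x_k:=(1-\nu)x_{k-1}+\nu e_k$. Then $y_k=e_k$, $\|x_k\|=b\le1$ and $\|d_k\|=\nu(1+b^2)^{1/2}$. Define
$$
q_k:=\frac1k\big(b^{-1}e_{K-1}+e_K+\dots+e_k\big),\qquad p_k:=q_k-\eta_ke_k.
$$
We have
\begin{equation}\label{6.4}
k\<q_k,x_j\>=1\quad(j\le k),\qquad k\<q_k,x_j\>=(1-\nu)^{j-k}\quad(j>k).
\end{equation}
All $x_j$ and $y_j$ have nonnegative coordinates, so (\ref{6.1}) and (\ref{6.2}) hold. If $K\ge1+b^{-2}$, then for $j<k$
$$
\|q_j-q_k\|^2\le j(1/j-1/k)^2+(k-j)/k^2\le2(1/j-1/k).
$$
Lemmas \ref{L6.1} and \ref{L5.1} give an interpolating function $F$ on $H_1$.

{\it The component in $H_2$.} The complex number $\zeta(\phi):=1-\nu+\nu e^{i\phi}\cos\phi$ satisfies
$$
|\zeta(\phi)|^2=1-\nu(2-\nu)\sin^2\phi,\qquad\arg\zeta(\phi)=\nu\phi+O(\phi^3).
$$
For $s\ge s_0$ choose $\phi_s\in(0,C2^{-s}]$ with $\arg\zeta(\phi_s)=\pi2^{-s-1}$. Put $w_K:=h_{s_0}$. For $2^s<k\le2^{s+1}$ identify $h_s,h_{s+1}$ with $1,i\in\mathbb C$ and put $w_k:=\zeta(\phi_s)w_{k-1}$. These $2^s$ steps rotate by $\pi/2$, so $w_{2^{s+1}}$ is a positive multiple of $h_{s+1}$ and the construction continues. For large $K$ we have $1/2\le\|w_k\|\le1$ for all $k$.

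Denote $f_j:=w_j-w_{j-1}$, $j>K$. Then $0<\|f_j\|\le C/j$, and $\<w_k,f_j\>=0$ for $j\le k/4$. Also $w_{j-1}+f_j/\nu=e^{i\phi_s}\cos\phi_s\,w_{j-1}$ and $f_j=i\nu e^{i\phi_s}\sin\phi_s\,w_{j-1}$ for $2^s<j\le2^{s+1}$. Hence for $j>K$, $k\ge K$
\begin{equation}\label{6.5}
|\<w_k,f_j\>|\le C/k,\qquad\<w_{j-1}+f_j/\nu,f_j\>=0.
\end{equation}

{\it The function and the dictionary.} For a small $\kappa>0$ let
$$
E_0(x,w):=F(x)+\max(\|x\|-1,0)^2+\kappa\|w\|^2/2.
$$
This function is convex, has a Lipschitz gradient and has bounded level sets. Its gradient at $Z_k:=(x_k,w_k)$ is $(p_k,\kappa w_k)$. By (\ref{6.4}) and (\ref{6.5}), with $\ga:=C\kappa+1/K$,
$$
\<-E_0'(Z_k),(d_{k+1},f_{k+1})\>\ge\frac{\nu-\ga}k,
$$
$$
|\<E_0'(Z_k),(d_j,f_j)\>|\le\frac{\nu(1-\nu)+\ga}k,\qquad j\ne k+1.
$$
Let $g_j$, $j>K$, be the normalized vectors $(d_j,f_j)$. The ratios of the norms $\|(d_j,f_j)\|$ tend to $1$ uniformly as $K\to\infty$. So for small $\kappa$ and large $K$, the only maximizer of $\<-E_0'(Z_k),g\>$ over $g\in\{\pm g_j\}$ is $g_{k+1}$, and the maximum is at least $c/k$ with some $c>0$.

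Extend $\{e_k\}\cup\{h_s\}$ to an orthonormal basis of $H$. For each basis vector $e$ we have $\sup_kk|\<E_0'(Z_k),e\>|<\infty$, and $\<E_0'(Z_k),h_0\>=0$. Add to $\{\pm g_j\}$ the vectors $\pm h_0$ and $\pm(\a_ee+(1-\a_e^2)^{1/2}h_0)$, $e\ne h_0$. If the $\a_e>0$ are small enough, we get a dictionary with the same greedy choices.

By (\ref{6.1}) and (\ref{6.5}), the derivative of $E_0$ along $g_{k+1}$ vanishes at the point $Z_k+(d_{k+1},f_{k+1})/\nu$. Since $f_{k+1}\ne0$, the function $E_0$ is strictly convex on this line. So the algorithm moves from $Z_k$ to $Z_{k+1}$. For $E(\cdot):=E_0(Z_K+\cdot)$ and $k=K+m$ we obtain
$$
E(G_m)-\inf E\ge E_0(x_k,w_k)-E_0(x_k,0)\ge\kappa/8.\qedhere
$$
\end{proof}

The second example concerns relaxed steepest descent. It shows that Theorem \ref{T3.1} cannot hold with constants independent of the dimension, even for $\theta=1$.

\begin{Theorem}\label{T6.2}
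Let $\D$ be the unit sphere of $H$. For every $\nu\in(0,1]$ there is a convex $E$ with Lipschitz gradient which attains its minimum, and for which the GEGA($1,\nu$) is uniquely defined and violates (\ref{1.3}).
\end{Theorem}
\begin{proof}
For $1\le i\le k$, with $i_k:=\lceil k/2\rceil$, put
$$
\mu_{ki}:=\begin{cases}0,&i<i_k,\\\nu(1-\nu)^{i-i_k},&i_k\le i<k,\\-\nu\eta_k,&i=k.\end{cases}
$$
Then $\sum_i|\mu_{ki}|\le2$, $\sum_k|\mu_{ki}|\le3$, and $\mu_{ki}=0$ for $k>2i$. We prescribe the Gram matrix of vectors $d_1,d_2,\dots$ by
$$
\|d_{k+1}\|^2=\frac{30}\nu(k+1)^2,\qquad\<d_{k+1},d_i\>=-(k+1)^2\mu_{ki}\quad(1\le i\le k).
$$
In row $k+1$ the absolute values of the entries sum to at most $2(k+1)^2$ to the left of the diagonal, and to at most $27(k+1)^2$ to the right. By diagonal dominance, the matrix minus the identity is positive semidefinite. So such vectors exist in $H$, and they have biorthogonal vectors $d_k^*$ with $\|d_k^*\|\le1$. Define
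$$
x_k:=d_1+\dots+d_k,\qquad p_k:=-\frac{d_{k+1}}{(k+1)^2},\qquad q_k:=p_k+\nu\eta_kd_k^*.
$$
Then (\ref{6.1}) holds. For $r\in\{p_k,q_k\}$ we have
$$
\<r,d_i\>=\mu_{ki}\quad(i<k),\qquad\<r,d_k\>\le0,
$$
$$
\<r,d_{k+1}\>=-\frac{30}\nu,\qquad\sum_{i>k+1}|\<r,d_i\>|\le27.
$$

Let $j<k$. Then $\<r,x_j-x_{k-1}\>\le0$, and summing a geometric progression gives
$$
\<r,y_j-x_{k-1}\>=\frac{1-\nu}\nu\mu_{kj}-\sum_{i=j+1}^{k-1}\mu_{ki}\le(1-\nu)^{k-i_k}.
$$
This is at most $\e/(4k^2)$ for $k\ge K$, if $K$ is large. Now let $j>k$ and $z\in\{x_j,y_j\}$. Then $z-x_{k-1}=\sum_{i\ge k}\a_id_i$ with $0\le\a_i\le1/\nu$ and $\a_{k+1}\ge1$. So $\<r,z-x_{k-1}\>\le-3/\nu$. This proves (\ref{6.2}). Condition (\ref{6.3}) holds because $\|q_k\|\le C/k$ and each $d_k$ is orthogonal to all but finitely many $d_i$.

Add the triple $(0,0,-1/2)$, with $v=0$. Since $\<r,x_{k-1}\>=1-(1-\nu)^{k-i_k}\to1$, all gaps involving this triple are at least $1/4$ for large $K$. Lemmas \ref{L6.1} and \ref{L5.1} give an interpolating function $F$ with $\min F=-1/2$. At $x_k$ the direction of steepest descent is that of $d_{k+1}$, and $y_{k+1}$ is the only minimizer on this line. For $E(\cdot):=F(x_K+\cdot)$ we get $x_K+G_m=x_{K+m}$, and $E(G_m)>0$ for all $m$.
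\end{proof}

\begin{proof}[Proof of Theorem \ref{T1.2}]
Condition (ii) implies (i) by Theorem \ref{T1.1} and Proposition \ref{P5.1}. A realization of the GEGA($1,\nu$) is a realization of the GEGA($t,\nu$) for every $t$. So if (ii) fails, then (i) fails by Proposition \ref{P5.2} or by Theorem \ref{T6.1}.
\end{proof}

\end{document}
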